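# Five Convergence Rates for MpCN on Power-Law Matrix Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed preconditioned Crank–Nicolson (MpCN) algorithm of Beskos and Kamatani was designed for heavy-tailed laws on positive definite matrices. We ask which rates of convergence it can have when the target is a product of real powers of traces, minors and similar polynomials. For scalars the rate is always geometric. For $2\times2$ matrices we prove that exactly five rates occur: minus the logarithm of the mean total variation error after $n$ steps is of order $n$, $n^{1/3}$, $(n/\log n)^{1/3}$, $n^{1/4}$ or $\log n$. The order does not depend on the tuning, and can be read off from finitely many piecewise affine functions on a half-plane. In every dimension, and allowing Wishart and Inverse-Wishart factors, convergence is either geometric or no faster than $\exp(-Cn^{1/3})$. For a class containing several standard covariance posteriors, propriety alone implies geometric ergodicity.

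*Keywords:* Preconditioned Crank–Nicolson; Subgeometric Ergodicity; Weak Poincaré Inequality.

## 1 Introduction

Priors and posteriors for a covariance matrix are often products of powers of determinants, traces and quadratic forms. Examples include the prior of Huang and Wand (2013), the correlation prior of Lewandowski et al. (2009) with half-Cauchy scales, and Student-t posteriors. Beskos and Kamatani (2022), henceforth BK, introduced the matrix MpCN algorithm for heavy-tailed laws on the space $P^+(q)$ of $q\times q$ positive definite matrices. They identified it as a Random-Walk Metropolis (RWM) chain on that space, and proved part of a drift condition for geometric ergodicity.

When $q=1$, MpCN is a random walk in $\log S$. Power tails then become exponential tails, and the chain is geometrically ergodic; see Kamatani (2017) for the vector version. This robustness turns out to fail for matrices, and we ask: *which rates of convergence can MpCN have on a power-law target?* For a kernel $P$ with target $\Pi$, we measure the rate by
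$$\beta(n)=\int\|P^n(S,\cdot)-\Pi\|_{\rm TV}\,\Pi(dS).$$
We obtain three results.

(i) On $P^+(2)$, every power-law target has $-\log\beta(n)$ of order
$$n,\qquad n^{1/3},\qquad (n/\log n)^{1/3},\qquad n^{1/4}\qquad\text{or}\qquad\log n.$$
A finite test decides which order applies (Theorem 4.3). Each order is attained by explicit targets with any prescribed number of moments.

(ii) For every $q$, no rate lies strictly between $e^{-cn}$ and $\exp(-Cn^{1/3})$ (Theorem 5.3). By (i), the exponent $1/3$ is sharp.

(iii) For every $q$, propriety implies geometric ergodicity in a class containing the examples above (Theorem 5.4). The class includes the Wishart case left open in BK.

The slow rates have the following origin. Suppose that the leading eigenvector of $S\in P^+(2)$ makes an angle $e^{-t}$ with a direction singled out by the target. Once the ratio of the eigenvalues is well above $e^{2t}$, the proposal can hardly change $t$. The two log-eigenvalues then move in a planar landscape of size $t$. If escape takes time $\Lambda(t)$, such states contribute about $\exp\{-ct-n/\Lambda(t)\}$ to the error. We show that $\Lambda$ has only five possible orders.

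For Euclidean RWM, Jarner and Hansen (2000) study geometric ergodicity. Douc et al. (2004) obtain subgeometric bounds whose exponents vary continuously with the tail of the target. On curved spaces, Said (2019) treats sub-Gaussian targets, and Jiang (2026) assumes an isoperimetric inequality. Sarkar et al. (2023) prove geometric ergodicity of Gibbs samplers under scale-mixed Inverse-Wishart priors. We know of no earlier classification of rates, or forbidden range of rates, for Metropolis chains on matrices.

Several of our tools are borrowed. We pass from weak Poincaré inequalities to rates as in Röckner and Wang (2001), and we smooth test functions as in Andrieu and Power (2026). Path estimates in an energy landscape go back to Holley and Stroock (1988). Section 5 adapts the local limits of Benjamini and Schramm (2001) and the Følner couples of Coulhon et al. (2001), where the exponent $1/3$ appears in return probabilities on solvable groups.

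Section 2 defines the targets and Section 3 recalls the algorithm. Section 4 treats $q=2$ and Section 5 general $q$. Section 6 lists open problems. The longer proofs are in the appendices.

**Notation:** Positive constants $c,C$ may change from line to line, and may depend on the target and the tuning. We write $f\asymp g$ if $cg\le f\le Cg$. We denote by $|\nabla g|_D(z)$ the essential supremum of $|\nabla g|$ over the ball of radius $D$ about $z$. Variances and the norm $\|f\|$ of a function refer to $\Pi$.

## 2 Measures on $P^+(q)$

### 2.1 Reference Measures

The Riemannian distance and the measure
$$\mathsf d(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_F,\qquad \mu(dS)=(\det S)^{-(q+1)/2}\prod_{i\le j}dS_{ij}$$
are invariant under inversion and under $S\mapsto gSg^\top$, $g\in\mathrm{GL}(q)$. Let $\mathbb B(R)$ be the closed ball of radius $R$ about $I$.

Let $T$ be the group of lower triangular matrices with positive diagonal. We identify $x\in T$ with $S=xx^\top$, so that $\mathsf d$ and $\mu$ are left invariant on $T$. Write $S=L\,\mathrm{diag}(d_1,\dots,d_q)L^\top$ with $L$ unit lower triangular. A right Haar measure is
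$$\mu_r=dL\prod_j d\log d_j=\theta\mu,\qquad \theta=\prod_jd_j^{(2j-q-1)/2}.\tag{2.1}$$
Since $\theta$ is multiplicative, $\int f(x\xi)\mu(dx)=\theta(\xi)\int f\,d\mu$.

### 2.2 Power-Law Targets

For an integer $m\geq 0$, let $\tau(g)=\bigoplus_{0\le i,j\le m}g^{\otimes i}\otimes(g^{-\top})^{\otimes j}$. This representation of $\mathrm{GL}(q)$ commutes with transposition.

**Definition 2.1.** A *positive form* is a function $Q(S)=\operatorname{tr}[A\tau(S)]$, for some $m$ and some nonzero positive semi-definite $A$. A *power law* is a finite product $\prod_kQ_k^{c_k}$ of positive forms with real exponents. A *tempered power law* is a function
$$\prod_kQ_k(S)^{c_k}\exp\{-\operatorname{tr}(BS)-\operatorname{tr}(B'S^{-1})\},\qquad B,B'\ge0.\tag{2.2}$$

Throughout, the target $\Pi=\pi\mu$ is a probability measure.

**Example 2.2.** Positive forms are closed under sums, products and $S\mapsto S^{-1}$. They include positive constants and $\operatorname{tr}(BS)$ for nonzero $B\ge0$. Antisymmetric tensors give $\det(Z^\top SZ)$ for $Z$ of full column rank. Expansion in principal minors then gives $\det(R+Z^\top SZ)$ for positive definite $R$ and any $Z$.

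We have $Q(g\epsilon g^\top)=\operatorname{tr}[\tau(g)^\top A\tau(g)\,\tau(\epsilon)]$, and the log-eigenvalues of $\tau(\epsilon)$ are at most $2m\,\mathsf d(I,\epsilon)$ in modulus. Hence *the logarithm of a power law is Lipschitz for* $\mathsf d$.

## 3 The MpCN Kernel

### 3.1 Random-Walk Form

Fix an integer $p\ge q$ and $\rho\in[0,1)$. Given $S=X^\top X$, with $X$ of size $p\times q$, MpCN draws $V$ from the Inverse-Wishart law $W_q^{-1}(p,S)$. It then draws a $p\times q$ matrix $Z$ with independent $N(0,V)$ rows, and proposes
$$S'=Y^\top Y,\qquad Y=\rho^{1/2}X+(1-\rho)^{1/2}Z.$$
The proposal is accepted with probability $\min\{1,\pi(S')/\pi(S)\}$.

We use two results of BK. First, the kernel $P$ is self-adjoint and positive on $L^2(\Pi)$ (their Appendix C). Second, by their Proposition 3.2, $S'=S^{1/2}\epsilon S^{1/2}$, where $\epsilon$ and $\epsilon^{-1}$ have the same $\mu$-density
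$$\kappa(\epsilon)\propto\det(\epsilon)^{p/2}\,\mathbb E\det\{I+\epsilon-\rho^{1/2}(U\epsilon^{1/2}+\epsilon^{1/2}U^\top)\}^{-p}.$$
Here $U$ is a $q\times q$ corner of a uniform $p\times p$ orthogonal matrix.

The matrix in braces lies between $(1\mp\rho^{1/2})(I+\epsilon)$. Thus $\kappa$ is continuous, positive and bounded. It is also invariant under orthogonal conjugation. The log-eigenvalues $l_i$ of $\epsilon$ have density at most $C\exp\{-(p-q+1)\sum|l_i|/2\}$, so
$$\mathbb P[\mathsf d(I,\epsilon)>D]\le Ce^{-cD}.\tag{3.1}$$

On $T$ the proposal is $x\xi$, with $\xi\sim\kappa\mu$ and $\kappa(\xi^{-1})=\kappa(\xi)$. The Dirichlet form is
$$\mathcal E(f)=\tfrac12\iint\{f(x\xi)-f(x)\}^2\min\{\pi(x),\pi(x\xi)\}\,\kappa(\xi)\,\mu(dx)\mu(d\xi).$$
By symmetry and (3.1), jumps longer than $D$ contribute at most $Ce^{-cD}\|f\|^2$ to it.

The following three properties of $P$ are equivalent (Lawler and Sokal, 1988; Roberts and Rosenthal, 1997; Nummelin and Tuominen, 1982):

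- geometric ergodicity, meaning $\beta(n)\le Ce^{-cn}$;
- a spectral gap, meaning $\operatorname{Var}f\le C\mathcal E(f)$ for all $f$;
- positive conductance, meaning $\mathcal E(1_E)\ge c\,\Pi(E)$ whenever $\Pi(E)\le1/2$.

### 3.2 Two Bounds on the Rate

**Lemma 3.1.**

(i) *If $0\le f\le1$ and $\operatorname{Var}f>0$, then $\beta(n)\ge\operatorname{Var}f\cdot\{1-\mathcal E(f)/\operatorname{Var}f\}^n$.*

(ii) *Let $\log\pi$ be Lipschitz. Suppose that $\operatorname{Var}f\le A\,\mathcal E(f)+\delta$ for all $0\le f\le1$, where $A\ge1$. Then, for every $R'>0$,*
$$\beta(2n)\le\Pi(\mathbb B(R')^c)+e^{-cn}+Ce^{CR'}(e^{-n/A}+\delta)^{1/2}.$$

*Proof.* (i) We have $\int f\,(P^nf-\Pi f)\,d\Pi\le\beta(n)$. Apply Jensen's inequality to the spectral measure of $f-\Pi f$, which is carried by $[0,1]$.

(ii) Let $v_j=\operatorname{Var}P^jf$. Since $P^2\le P$,
$$v_{j+1}\le v_j-\mathcal E(P^jf)\le v_j-(v_j-\delta)/A,$$
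so $v_j\le e^{-j/A}+\delta$. The acceptance probability is bounded below because $\log\pi$ is Lipschitz. The accepted part of $P(S,\cdot)$ has $\Pi$-density at most $\sup\kappa/\pi(S)$. Decomposing at the first acceptance gives
$$|P^{2n}f(S)-\Pi f|\le e^{-cn}+C\pi(S)^{-1}v_n^{1/2}.$$
Finally, $\pi\ge ce^{-CR'}$ on $\mathbb B(R')$. ∎

## 4 Convergence Rates on $P^+(2)$

In this section $q=2$ and $\pi$ is a power law.

### 4.1 The Landscapes of a Target

Let $S$ have eigenvalues $e^{u\pm r}$, $r\ge0$, and let $\phi$ be the direction of its leading eigenvector. The metric is $2(du^2+dr^2+4\sinh^2\!r\,d\phi^2)$, and $\mu\propto\sinh r\,du\,dr\,d\phi$.

Diagonalising $S$ writes each positive form as a finite sum $\sum a_{ij}(\phi)e^{iu+jr}$. The $a_{ij}$ are nonnegative trigonometric polynomials, and we drop those that vanish identically. Let $\mathcal Z$ be a nonempty finite set containing the zeros of all the $a_{ij}$ that arise from $\pi$. The *sector* of $\phi_0\in\mathcal Z$ consists of those $S$ for which $\phi_0$ is the point of $\mathcal Z$ nearest to $\phi$. On this sector put
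$$t=3-\log|\phi-\phi_0|\ge2.$$
Each $a_{ij}$ is comparable there to a power of $e^{-t}$. Replacing sums by maxima, we obtain
$$e^r\pi(S)\asymp e^{-F(u,r,t)},\tag{4.1}$$
where $F$ is continuous, piecewise linear and positively homogeneous.

For $r\ge1$, the density of $\Pi$ in $(u,r,t)$ is comparable to $e^{-F-t}$. If $F+t\le0$ on some ray, a tube along that ray has infinite mass. Therefore
$$F+t\ge c(|u|+r+t)\quad\text{for }r,t\ge0,\qquad \Pi(|u|+r+t>R)\le Ce^{-cR}.\tag{4.2}$$

Let $\mathbb H=\{z=(u,h):h\ge0\}$. The *landscape* at $\phi_0$ is the function
$$W(u,h)=F(u,1+h,1).$$
It is continuous and piecewise affine on $\mathbb H$, and tends to infinity at infinity. Put
$$W_t(z)=tW(z/t)=F(u,t+h,t),\qquad m_t(dz)=e^{-W_t(z)}dz.$$
On the part $\{r\ge t\}$ of the sector, with $h=r-t$, we have
$$\Pi(dS)\asymp m_t(dz)\,d\phi.\tag{4.3}$$

Cut $\mathbb H$ along finitely many lines, including its boundary, so that $W$ is affine on each resulting cell. Cells are relatively open, and are vertices, edges or faces. Let $M$ be the set of local minima of $W$ in $\{h>0\}$, strict or not. The directional derivatives of $W$ are constant on each cell. Hence $M$ is a union of bounded cells, and $W$ is constant on each connected component of $M$.

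Call a face *flat* if $W$ is constant on it. A *pool* is the closure of a maximal family of flat faces connected through shared edges. A *lake* is a connected component of the union of all pools. Thus the pools of a lake are joined at vertices.

**Definition 4.1.** The *type* of $W$ is given by the first line of the table that applies. The type of $\pi$ is the largest type among its landscapes.

| Type | Condition | $\Lambda(t)$ | $\omega_n$ |
|---|---|---|---|
| 5 | some component of $M$ is compact | exponential | $\log n$ |
| 4 | some lake is contained in $M$ | $t^3$ | $n^{1/4}$ |
| 3 | some pool has all its edges in $M$ | $t^2\log t$ | $(n/\log n)^{1/3}$ |
| 2 | $M$ is nonempty | $t^2$ | $n^{1/3}$ |
| 1 | $M$ is empty | $1$ | $n$ |

**Proposition 4.2.**

(i) *For types 1–4, all $t\ge2$ and all bounded $g\in C^1(\mathbb H)$,*
$$\int g^2\,dm_t\le C\Lambda(t)\int\big(|\nabla g|_1^2+g^2\,1_{\{h\le1\}}\big)\,dm_t.$$
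*For type 5 this holds with $\Lambda(t)=e^{Ct}$.*

(ii) *For types 2–4, let $D=t^{1/4}$. For all large $t$ there is a Lipschitz function $0\le g_t\le1$, supported in $\{h\ge4D\}$, such that*
$$\int g_t^2\,dm_t\ge e^{-Ct},\qquad\int|\nabla g_t|_D^2\,dm_t\le\frac C{\Lambda(t)}\int g_t^2\,dm_t.$$
*For type 5 this holds with $D=ct$ and $\Lambda(t)=e^{ct}$.*

Appendix A contains the proof.

### 4.2 The Five Rates

**Theorem 4.3.** *Let $\pi$ be a power-law probability density on $P^+(2)$, and let $\omega_n$ be given by its type. For every $p\ge2$ and $\rho\in[0,1)$,*
$$e^{-C\omega_n}\le\beta(n)\le e^{-c\omega_n}\qquad\text{for all large }n.$$

*Proof. Upper bound.* We first prove that, for $0\le f\le1$ and $R\ge2$,
$$\operatorname{Var}f\le C\Lambda(R)\,\mathcal E(f)+Ce^{-cR}.\tag{4.4}$$
Let $\bar f(x)=\int f(x\xi)\varphi(\xi)\mu(d\xi)$, where $\varphi$ is a smooth probability density supported in $\mathbb B(1)$. Put $g=\bar f-\bar f(I)$, so that $|g|\le1$. Differentiating $\varphi$, and noting that constants contribute nothing, we get for each fixed $K$
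$$|\nabla g|_K(x)^2+\{f(x)-\bar f(x)\}^2\le C_K\int_{\mathbb B(K+1)}\{f(x\xi)-f(x)\}^2\mu(d\xi).$$
On this ball $\kappa$ is bounded below and $\pi(x\xi)\asymp\pi(x)$. Hence
$$\int|\nabla g|_K^2\,d\Pi+\|f-\bar f\|^2\le C_K\mathcal E(f).\tag{4.5}$$
It remains to bound $\int g^2d\Pi$ on each sector.

If $r\le t+1$, the point $(u,r,\phi)$ is within bounded distance of $(u,r,\phi_0)$. Using (4.1) at $t=r+O(1)$, and then (4.2), we find
$$\pi(u,r,\phi_0)\asymp e^{-G(u,r)},\qquad G(u,r)=F(u,r,r)+r\ge c(|u|+r).$$
Since $G$ is homogeneous, it decreases at rate at least $c$ along each segment towards the origin, where $g=0$. The path estimate (A.2) of Appendix A, with $G$ in place of $W_t$, gives
$$\int g(u,r,\phi_0)^2e^{-G}du\,dr\le C\int|\nabla g|_2(u,r,\phi_0)^2e^{-G}du\,dr\le C\int|\nabla g|_3^2\,d\Pi.$$
For the last step, bound the integrand by an integral over the unit ball about $(u,r,\phi_0)$. Any unit ball meets the half-plane $\{\phi=\phi_0\}$ in a set of bounded area. Since $\sinh r\cdot\mathrm{Leb}\{\phi:t\ge r-1\}\le C$, it follows from (4.5) that
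$$\int_{\{r\le t+1\}}g^2\,d\Pi\le C\mathcal E(f).\tag{4.6}$$

For each $\phi$ with $t\le R$, apply Proposition 4.2(i) to $(u,h)\mapsto g(u,t+h,\phi)$. Integrating over $\phi$ and using (4.3), (4.5) and (4.6),
$$\int_{\{t\le r,\ t\le R\}}g^2\,d\Pi\le C\Lambda(R)\,\mathcal E(f).$$
The set $\{t>R\}$ has probability at most $Ce^{-cR}$. This proves (4.4).

For types 1–4 take $R=\omega_n$, so that $n/\Lambda(R)\asymp\omega_n$. For type 5 take $R$ to be a small multiple of $\log n$. Lemma 3.1(ii), with $R'$ a small multiple of $\omega_n$, and (4.2) give $\beta(2n)\le e^{-c\omega_n}$. Odd times follow because $\beta$ is nonincreasing.

*Lower bound.* The chain rejects with positive probability on a set of positive measure, so $\beta(n)\ge e^{-Cn}$. This settles type 1.

Otherwise, choose a sector of the largest type and let $R$ be large. Take $g_R$ and $D$ from Proposition 4.2(ii), with $t=R$. Set
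$$f(S)=g_R(z)\,(1-|t-R|)_+,\qquad z=(u,r-R),$$
on the part $\{r\ge R\}$ of the sector, and $f=0$ elsewhere. On $\{|t-R|\le2,\ r\ge R\}$ we have $\Pi\asymp e^{-R}m_R(dz)\,dt$. Hence
$$\|f\|^2\asymp e^{-R}\int g_R^2\,dm_R\ge e^{-CR}.$$

Suppose that $\mathsf d(S,S')\le D$ and that one of the two points is in the support of $f$. Then $r\ge R+3D$ along the geodesic between them, so $|\phi-\phi'|\le CDe^{-R-3D}$. Consequently $|t-t'|\le e^{-D}$, both points satisfy $|t-R|\le2$, and
$$|f(S)-f(S')|\le\mathsf d(S,S')\,|\nabla g_R|_D(z)+e^{-D}g_R(z).$$
Integrating, and adding the contribution of longer jumps,
$$\mathcal E(f)\le C\{\Lambda(R)^{-1}+e^{-cD}\}\|f\|^2.$$
By (4.2), the support of $f$ has probability at most $1/2$, so $\operatorname{Var}f\ge\|f\|^2/2$. Lemma 3.1(i) yields
$$\beta(n)\ge\exp\big[-CR-Cn\{\Lambda(R)^{-1}+e^{-cD}\}\big].$$
Take $R=\omega_n$ for types 2–4, and a large multiple of $\log n$ for type 5. ∎

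#### 4.2.1 Example Cases

Consider the ratios of positive forms
$$X=\det S+\frac1{\det S},\qquad Y=\frac{\operatorname{tr}S}{S_{11}},\qquad H=\frac{S_{11}\operatorname{tr}S}{\det S}.$$
Let $\phi_0$ be the second coordinate direction, and $s=\min\{r,t\}$. Then $S_{11}\asymp e^{u+r-2s}$ on all of $P^+(2)$, so
$$X\asymp e^{2|u|},\qquad Y\asymp e^{2s},\qquad H\asymp e^{2(r-s)}.$$
For $N\ge1$ take $\pi\propto H^{-1/2}(Y\Psi)^{-N}$, with $\Psi$ as in the table below. The relation (4.1), which is all that the proof needs from $\mathcal Z$, holds with a single sector. The landscape is $2N-1+2Nw$.

| Type | $\Psi$ | $w(u,h)$ | $M$ |
|---|---|---|---|
| 1 | $XH$ | $\lvert u\rvert+h$ | empty |
| 2 | $X(1+H/Y)$ | $\lvert u\rvert+(h-1)_+$ | a segment reaching $\partial\mathbb H$ |
| 3 | $(1+X/H)(1+H/Y)$ | $(\lvert u\rvert-h)_++(h-1)_+$ | a triangle with apex on $\partial\mathbb H$ |
| 4 | $\big(1+\frac{X}{1+H/Y}\big)(1+H/Y^2)$ | $(\lvert u\rvert-(h-1)_+)_++(h-2)_+$ | a triangle joined to $\partial\mathbb H$ by a segment |
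| 5 | $X(H/Y+Y/H)$ | $\lvert u\rvert+\lvert h-1\rvert$ | one point |

In each case $M=\{w=0,\ h>0\}$, which gives the stated type. Also $F+t\ge t-s+cN(|u|+r)$, with $c$ independent of $N$. So $\pi$ is integrable, and $S$ and $S^{-1}$ have moments of any prescribed order once $N$ is large. All five rates therefore occur.

## 5 Convergence Rates in General Dimension

In this section $q\ge1$ and $\pi$ is a tempered power law.

### 5.1 Limits of the Target at Infinity

Keep the exponents in (2.2) fixed. Let $\mathcal Y$ be the space of tuples $y=((A_k),B,B')$ of positive semi-definite matrices with $\operatorname{tr}A_k=1$. Put $|y|=\operatorname{tr}B+\operatorname{tr}B'$. Let $\pi_y$ be the function (2.2) with these coefficients, scaled so that $\pi_y(I)=1$. Then $\pi\propto\pi_{y_0}$ for some $y_0$.

For $g\in\mathrm{GL}(q)$, define $yg$ by replacing $B$ with $g^\top Bg$, $B'$ with $g^{-1}B'g^{-\top}$, and $A_k$ with $\tau(g)^\top A_k\tau(g)$ divided by its trace. This is a right action, and
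$$\pi_{yg}(S)=\pi_y(gSg^\top)/\pi_y(gg^\top).$$
Let $\mathcal Y_\infty$ be the set of limits of $y_0x_n$ as $x_n\to\infty$ in $T$. It is closed and $T$-invariant.

**Proposition 5.1.** *If MpCN is not geometrically ergodic, there is a probability measure $\nu$ on $\mathcal Y_\infty$ such that, for all $\xi\in T$ and all Borel $G\ge0$,*
$$\int G(y\xi)\,\pi_y(\xi)\,\nu(dy)=\theta(\xi)\int G\,d\nu.\tag{5.1}$$

Taking $G=1$ shows that the right Haar measure is a mixture of limits of the target. We can therefore use test functions built for $\mu_r$.

**Lemma 5.2.** *For large $R$ there are compact sets $\Gamma_R\subset T$ of positive measure, and functions $0\le f_R\le1$ supported in $\mathbb B(C_1R)$, with the following properties.*

(i) *For each fixed $D$, $\mu_r(\Gamma_R\mathbb B(D))/\mu_r(\Gamma_R)\to1$ as $R\to\infty$.*

(ii) *$f_R=1$ on $\Gamma_R\mathbb B(1)$, and*
$$\iint\{f_R(x\xi)-f_R(x)\}^2\,\mu_r(dx)\,\kappa(\xi)\mu(d\xi)\le CR^{-2}\mu_r(\Gamma_R).$$

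These two results are proved in Appendices B and C.

### 5.2 A Forbidden Range of Rates

**Theorem 5.3.** *Let $\pi$ be a tempered power-law probability density on $P^+(q)$. Either MpCN is geometrically ergodic, or*
$$\beta(n)\ge\exp(-Cn^{1/3})\qquad\text{for all large }n.$$
*The second case holds if and only if some probability measure on $\mathcal Y_\infty$ satisfies (5.1).*

*Proof.* By Proposition 5.1, it suffices to derive the lower bound from (5.1).

We first show that limits are approached at polynomial cost. Write $\|x\|=\|x\|_F+\|x^{-1}\|_F$ for $x\in T$, use a Euclidean distance on $\mathcal Y$, and set
$$N(s)=\sup_{y\in\mathcal Y_\infty,\ |y|\le s}\ \inf\{\|x\|:\ \|x\|\ge s,\ \operatorname{dist}(y_0x,y)<1/s\}.$$
This is finite by compactness. The action does not involve the exponents $c_k$, so $\mathcal Y_\infty$ and $N$ are semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line has polynomial growth (Bochnak et al., 1998, Section 2.6). Thus $N(s)<s^C$ for large $s$.

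Choose $K$ with $\nu(|y|\le K)\ge1/2$, and put
$$e(y)=\iint\{f_R(x\xi)-f_R(x)\}^2\pi_y(x)\mu(dx)\,\kappa(\xi)\mu(d\xi),\qquad v(y)=\int_{\Gamma_R}1_{\{|yx|\le K\}}\pi_y(x)\mu(dx).$$
By (5.1) and Lemma 5.2, $\int e\,d\nu\le CR^{-2}\mu_r(\Gamma_R)$ and $\int v\,d\nu\ge\mu_r(\Gamma_R)/2$. So some $y\in\mathcal Y_\infty$ has $v(y)>0$ and $e(y)\le CR^{-2}v(y)$. In particular $|yx_0|\le K$ for some $x_0\in\Gamma_R$, and hence $|y|\le e^{CR}$.

On $\mathbb B((C_1+1)R)$, the quantities $\log\pi_y(x)$ and $|yx|$ are $e^{CR}$-Lipschitz in $y$. Apply the bound on $N$ with $s=e^{C_2R}$, where $C_2$ is large. We obtain $x_1\in T$ such that:

- $(C_1+1)R\le\mathsf d(I,x_1)\le CR$;
- $\pi(x_1x)/\pi(x_1)$ is within a factor 2 of $\pi_y(x)$ for $x\in\mathbb B((C_1+1)R)$;
- $|y_0x_1x_0|\le K+1$.

Let $f(x)=f_R(x_1^{-1}x)$. Then $\|f\|^2\ge\pi(x_1)v(y)/2$. Splitting the jumps at length $R$,
$$\mathcal E(f)\le\pi(x_1)e(y)+Ce^{-cR}\|f\|^2\le CR^{-2}\|f\|^2.$$
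On the unit ball about $x_1x_0$ we have $f=1$. There the exponential factor of $\pi$ is at least $c$, and the power factors are at least $e^{-CR}$. So $\|f\|^2\ge e^{-CR}$.

The support of $f$ is at distance at least $R$ from $I$, so $\operatorname{Var}f\ge\|f\|^2/2$ for large $R$. Lemma 3.1(i) gives $\beta(n)\ge\exp(-CR-Cn/R^2)$. Take $R=n^{1/3}$. ∎

### 5.3 Targets for Which Propriety Suffices

**Theorem 5.4.** *Let*
$$\pi(S)\propto(\det S)^a\prod_k\{\alpha_k+\operatorname{tr}(B_kS)\}^{c_k}\,e^{-\operatorname{tr}(BS)}\,\ell(S),\qquad a>\frac{q-1}2.$$
*Here $\alpha_k\ge0$ and $B_k\ge0$ are not both zero, $B\ge0$, and $\ell$ is a tempered power law that is nondecreasing in the positive semi-definite order. If $\pi$ is integrable, then MpCN is geometrically ergodic. When $q=1$, the conclusion holds for every integrable tempered power law.*

Appendix D contains the proof. The conclusion survives multiplication of $\pi$ by a function bounded above and away from zero, since $\mathcal E$ and $\operatorname{Var}$ change by bounded factors. It also survives $S\mapsto S^{-1}$ (BK, Proposition 3.4).

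#### 5.3.1 Example Cases

1. A Wishart law with $r>q-1$ degrees of freedom has $a=r/2$. So MpCN is geometrically ergodic for all Wishart and Inverse-Wishart targets.

2. In the precision matrix $S$, the Huang–Wand prior with parameter $\eta>0$ has density proportional to $(\det S)^{(\eta+q-1)/2}\prod_k(\alpha_k+S_{kk})^{-(\eta+q)/2}$. A centred Student-t observation $z$ with $\sigma$ degrees of freedom contributes $(\det S)^{1/2}(\sigma+z^\top Sz)^{-(\sigma+q)/2}$. Theorem 5.4 applies for every data set, under this prior or a Wishart prior. Under the improper prior $\mu$ it applies whenever there are at least $q$ observations and the posterior is proper.

3. Take a centred Gaussian random-effects model with known positive definite error covariances $R_i$. Its likelihood is $\prod_i\det(R_i+Z_i^\top S^{-1}Z_i)^{-1/2}$, up to a factor bounded above and away from zero. This product is an admissible $\ell$, so the theorem applies under either proper prior of item 2.

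4. The prior of Lewandowski et al. with half-Cauchy scales has density proportional to $(\det S)^{\eta+(q-1)/2}\prod_kS_{kk}^{1-\eta-q/2}(1+S_{kk})^{-1}$ in the covariance matrix $S$. The theorem applies for all $\eta>0$.

5. The slow case of Theorem 5.3 occurs for every $q\ge2$. Take $\pi\propto(\operatorname{tr}S)^{-q^2}\prod_j(d_j+d_j^{-1})^{-q^2-q}$. This is a power law because the $d_j$ are ratios of leading minors. It is integrable because $\operatorname{tr}S\ge\|L\|_F^2\min_jd_j$.

   For $x_m=I+me_qe_1^\top$, the ratio $\pi(x_mx)/\pi(x_m)$ converges locally uniformly to a function $\varpi$ of $(d_j)$ alone, and $\varpi/\theta$ is integrable in $(\log d_j)$. Under $\varpi\mu$ normalised on the set $\Gamma_R$ of Appendix C, $L$ is uniform on a box and independent of $(d_j)$, whose laws are tight as $R\to\infty$. By (C.1), the probability that a proposal leaves $\Gamma_R$ tends to zero. The sets $x_m\Gamma_R$, with $m$ large depending on $R$, then show that the conductance is zero.

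## 6 Conclusions and Future Work

On power-law targets, MpCN has one order of convergence for scalars and five for $2\times2$ matrices. In every dimension, a loss of geometric ergodicity means a rate no better than $\exp(-Cn^{1/3})$. Three questions remain open.

(i) We have no classification for $q\ge3$. A flat region of dimension $j$ drained by a segment suggests the order $n^{1/(j+2)}$ for each $j\le q$, but we have not proved that these orders occur.

(ii) Theorem 4.3 excludes exponential factors. We expect the same five orders when they are present.

(iii) We have not identified the constants in Theorem 4.3, which for type 5 would give the polynomial exponent.

## Appendix A: Proof of Proposition 4.2

### Part (i)

Let $\mathcal D=\int(|\nabla g|_1^2+g^21_{\{h\le1\}})\,dm_t$. The Lipschitz constant of $W_t$ does not depend on $t$. Averaging over unit balls therefore gives
$$|\nabla g(z)|^2e^{-W_t(z)}\le C\!\!\int_{|z'-z|\le1}\!\!|\nabla g|_1^2\,dm_t,\qquad g(z)^2e^{-W_t(z)}\le C\!\!\int_{|z'-z|\le1}\!\!(g^2+|\nabla g|_1^2)\,dm_t.\tag{A.1}$$
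In particular, each of the following is at most $C\mathcal D$:

- $|\nabla g|^2e^{-W_t}$ at any point;
- the integral of $|\nabla g|^2e^{-W_t}$ along any straight segment;
- $g^2e^{-W_t}$ at any point of $\partial\mathbb H$.

*Step 1: reduction to $M$.* At each point outside $M\cup\partial\mathbb H$, some unit direction has slope at most $-c$. The constant is uniform because there are finitely many cells.

Given $z$, consider the 1-Lipschitz paths $\gamma:[0,s_0]\to\mathbb H$ from $z$ with $W_t(\gamma(s))\le W_t(z)-cs$. Since $W_t$ is bounded below, the Arzelà–Ascoli theorem gives one with maximal $s_0$. It ends in $tM\cup\partial\mathbb H$, since otherwise it could be extended. We call it a descent path. By Cauchy–Schwarz and (A.1),
$$\begin{aligned}\{g(z)-g(\gamma(s_0))\}^2e^{-W_t(z)}&\le C\int_0^{s_0}e^{-cs/2}\big(|\nabla g|^2e^{-W_t}\big)(\gamma(s))\,ds\\&\le C\int e^{-c|z-z'|/2}\,|\nabla g|_1(z')^2\,m_t(dz').\end{aligned}\tag{A.2}$$
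Here we used that $|z'-\gamma(s)|\le1$ implies $s\ge|z-z'|-1$. The term $g(\gamma(s_0))^2e^{-W_t(z)}$ is bounded in the same way by the second inequality in (A.1). Integrating over $z$,
$$\int g^2dm_t\le C\mathcal D+C\int_{\{\operatorname{dist}(z,tM)\le1\}}g^2\,dm_t.\tag{A.3}$$
This settles type 1. For type 5, integration along vertical segments gives $g^2e^{-W_t}\le e^{Ct}\mathcal D$ on the last domain, which suffices. From now on the type is 2, 3 or 4. The closure of each component of $M$ then contains a point outside $M$.

*Step 2: points outside $M$.* Each $z$ in a bounded set can be joined to $\partial\mathbb H$, within $\{W\le W(z)\}$, by a path of bounded length. To construct it, follow a descent path. If this ends in $M$, cross the closure of that component to a point outside $M$, and repeat. The process stops because $W$ takes finitely many values on $M$. Integrating along this path,
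$$g(tz)^2\le Ct^2e^{tW(z)}\mathcal D.\tag{A.4}$$

Now let $v$ range over a compact subset of a cell outside $M$. We claim that
$$g(tv)^2\le Ce^{tW(v)}\mathcal D.\tag{A.5}$$
This is already known on $\partial\mathbb H$. Otherwise $W$ has slope at most $-c$ on a segment $[v,v']$ of fixed length $\varepsilon$. The estimate (A.2) bounds $\{g(tv)-g(tv')\}^2$ as required. By (A.4), $g(tv')^2\le Ct^2e^{-c\varepsilon t}e^{tW(v)}\mathcal D$. This proves (A.5).

*Step 3: points of $M$.* Fix a component $M_0$, on which $W=w$, and scale $g$ so that $e^{tw}\mathcal D=1$. By (A.3), we must bound the Lebesgue integral of $g^2$ over the unit neighbourhood of $tM_0$ by $C\Lambda(t)$.

Each point of $\overline{M_0}$ is joined to a fixed point of $\overline{M_0}\setminus M$ by boundedly many segments in $\overline{M_0}$. After dilation by $t$, the function $g$ varies by at most $C\sqrt t$ along each segment. With (A.5), this gives $g^2\le Ct$ on the neighbourhood. Its area is at most $Ct^2$, which settles type 4.

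For types 2 and 3, the unit neighbourhoods of the dilated edges and vertices have area at most $Ct$. They contribute at most $Ct^2$, and only the flat faces $\sigma\subset M_0$ remain.

We have $\int_{t\sigma}|\nabla g|^2\le1$, and $|\nabla g|\le C$ on $t\bar\sigma$. Let $g_\sigma$ be the mean of $g$ on $t\sigma$. For a fixed segment $J\subset\partial\sigma$, let $g_J$ be the mean on $tJ$. The Poincaré and trace inequalities on $\sigma$ give, after scaling,
$$\int_{t\sigma}(g-g_\sigma)^2\le Ct^2,\qquad|g_\sigma-g_J|\le C.$$
For $z\in t\bar\sigma$, averaging over segments from $z$ and applying Cauchy–Schwarz gives
$$|g(z)-g_\sigma|\le C\int_{t\sigma}\frac{|\nabla g(z')|}{|z-z'|}\,dz'\le C\sqrt{\log t}.$$

For type 2, each pool has an edge outside $M$. Apply (A.5) on a segment of that edge, and pass from face to face through shared edges. This gives $g_\sigma^2\le C$.

For type 3, each lake has a point outside $M$. Apply (A.5) there, and pass from face to face through common points of their closures. This gives $g_\sigma^2\le C\log t$.

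In both cases $\int_{t\sigma}g^2\le C\Lambda(t)$. ∎

### Part (ii)

We set $g_t(z)=\chi(z/t)$. In each case $K$ is a compact set on which $W=w$, and $\varepsilon>0$ is small. Except for type 3, $\chi$ is a fixed Lipschitz function with values in $[0,1]$. It equals 1 within distance $\varepsilon$ of $K$ and vanishes beyond distance $2\varepsilon$. In these cases $K\subset\{h>0\}$, so the support condition holds, and $\int g_t^2dm_t\ge ce^{-tw}$.

*Type 2.* Let $K=\{z_0\}\subset M$. On the disc of radius $3\varepsilon$ about $z_0$, the function $W-w$ is nonnegative and homogeneous about $z_0$. By scaling, the disc of radius $3\varepsilon t$ about $tz_0$ has at most 9 times the $m_t$-mass of the disc of radius $\varepsilon t$. Since $|\nabla g_t|\le C/t$, the claim follows.

*Type 4.* Let $K\subset M$ be a lake, and $O$ its $3\varepsilon$-neighbourhood. Then $W\ge w$ on $O$, and $O\setminus K$ meets no flat face. Integrating face by face gives $m_t(t(O\setminus K))\le Cte^{-tw}$. So the gradient integral is at most $Ct^{-1}e^{-tw}$, whereas $\int g_t^2dm_t\ge ct^2e^{-tw}$.

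*Type 5.* Let $K$ be a compact component of $M$. It has an open neighbourhood on which $W\ge w$ and which contains no other point of $M$. A point there with $W=w$ is a local minimum, and so lies in $K$. Hence $W\ge w+c$ on $\{\varepsilon/2\le\operatorname{dist}(\cdot,K)\le3\varepsilon\}$. For $D\le\varepsilon t/2$, the gradient integral is at most $Ce^{-t(w+c)}$.

*Type 3.* Let $K$ be a pool with all its edges in $M$. Let $\varrho(z)$ be the distance from $z$ to the set of vertices in $K$, and put
$$\chi(z)=\Big(1-\frac{\operatorname{dist}(z,K)}{\varepsilon\varrho(z)}\Big)_+\min\Big\{1,\frac{\log_+(\varrho(z)\sqrt t)}{\log\sqrt t}\Big\}.$$
No edge of $K$ lies in $\partial\mathbb H$, so $h\ge c\varrho$ on $K$. Hence $h\ge ct^{-1/2}$ on the support of $\chi$, which gives the support condition. Also $\int g_t^2dm_t\ge ct^2e^{-tw}$.

Put $\delta=D/t=t^{-3/4}$. The $\delta$-neighbourhood of the support of $\chi$ lies in the bounded set
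$$O=\{\operatorname{dist}(\cdot,K)\le2\varepsilon\varrho,\ \ \varrho\ge t^{-1/2}/2\}.$$
For $z\in O\setminus K$, a nearest point of $K$ lies on an edge, and $z$ lies in the face across that edge. This face is not flat, and the edge is in $M$. Hence $W-w\ge c\operatorname{dist}(\cdot,K)$ on $O$.

The gradient integral equals $e^{-tw}\int_O|\nabla\chi|_\delta^2\,e^{-t(W-w)}dz$. We split $O$ into three parts.

- In $K$, farther than $\delta$ from $\partial K$, we have $|\nabla\chi|_\delta\le C/(\varrho\log t)$. This part contributes at most $C/\log t$.
- Within $\delta$ of $\partial K$, we have $|\nabla\chi|_\delta\le C/\varrho$. This part contributes at most $C\delta\sqrt t=Ct^{-1/4}$.
- The rest contributes at most $Cte^{-ct^{1/4}}$.

The gradient integral is thus at most $Ce^{-tw}/\log t$, as required. ∎

## Appendix B: Proof of Proposition 5.1

Choose sets $E_n$ with $0<\Pi(E_n)\le1/2$ and $\Phi_n=\mathcal E(1_{E_n})/\Pi(E_n)\to0$. Let $X_n\sim\Pi(\cdot\mid E_n)$, and let $\nu_n$ be the law of $y_0X_n$. For any ball $K$ with $\Pi(K)\ge3/4$,
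$$\mathcal E(1_{E_n})\ge c_K\,\Pi(E_n\cap K)\,\Pi(K\setminus E_n)\ge c_K\,\Pi(E_n\cap K)/4.$$
So $X_n\to\infty$ in probability. The measure
$$J_n(dx,dx')=\Pi(E_n)^{-1}1_{E_n}(x)\min\{\pi(x),\pi(x')\}\,\kappa(x^{-1}x')\,\mu(dx)\mu(dx')$$
differs from its image under $(x,x')\mapsto(x',x)$ by a signed measure of total mass $2\Phi_n$.

*Tightness.* We claim that, for $y\in y_0T$ with $|y|$ large,
$$\mathbb P[\pi_y(\xi)\ge e^{|y|/4}]\ge c,\qquad\xi\sim\kappa\mu.$$
It suffices to consider sequences with $|y|\to\infty$ and $(B,B')/|y|\to(\bar B,\bar B')$. The action preserves $\operatorname{tr}(BB')$, so $\bar B$ and $\bar B'$ have orthogonal ranges. Let $\epsilon$ equal $1/2$ on the range of $\bar B$ and 2 on its orthogonal complement. Then
$$\operatorname{tr}[\bar B(I-\epsilon)]+\operatorname{tr}[\bar B'(I-\epsilon^{-1})]=1/2.$$
The logarithms of the power factors are locally bounded, uniformly in $y$. So eventually $\pi_y\ge e^{|y|/4}$ on a fixed neighbourhood of $\epsilon$, which proves the claim.

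For large $s$ it follows that
$$c\,\nu_n(|y|>s)\le J_n\{\pi(x')\ge e^{s/4}\pi(x)\}\le2\Phi_n+J_n\{\pi(x')\le e^{-s/4}\pi(x)\}\le2\Phi_n+e^{-s/4}.$$
Hence a subsequence of $(\nu_n)$ converges weakly to a probability measure $\nu$. It is carried by $\mathcal Y_\infty$ because $X_n\to\infty$.

*The identity.* Let $G\in C_c(\mathcal Y)$ and $\psi\in C_c(T)$. With $\xi=x^{-1}x'$, the function
$$G(y_0x')\,\psi(\xi)\max\{1,\pi(x')/\pi(x)\}/\kappa(\xi)$$
is bounded. Integrating it against $J_n$ and against the image of $J_n$, we get
$$\Pi(E_n)^{-1}\iint\{1_{E_n}(x)-1_{E_n}(x\xi)\}\,G(y_0x\xi)\,\pi(x\xi)\,\psi(\xi)\,\mu(dx)\mu(d\xi)\to0.$$
By the change of variables following (2.1), this expression equals
$$\iint\{G(y\xi)\pi_y(\xi)-\theta(\xi)G(y)\}\,\psi(\xi)\,\nu_n(dy)\mu(d\xi).$$
Pass to the limit. Continuity in $\xi$ gives (5.1) for every $\xi$ and every $G\in C_c(\mathcal Y)$, and hence for all Borel $G\ge0$. ∎

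## Appendix C: Proof of Lemma 5.2

Let $b=e^{5R}$, $l(x)=\max_j|\log d_j|$ and $\mathcal L_b=\{L:|L_{ij}|\le b^{\,i-j}\text{ for }i>j\}$. Let $\chi$ equal 1 on $[0,2]$, vanish beyond 3, and be linear in between. Set
$$\Gamma_R=\{l\le R,\ L\in\mathcal L_{b/2}\},\qquad f_R=\chi(l/R)\,1_{\{L\in\mathcal L_b\}}.$$
The support of $f_R$ lies in a ball $\mathbb B(C_1R)$, and its $\mu_r$-measure is at most $C\mu_r(\Gamma_R)$.

Let $\mathsf d(I,\xi)\le R$. Right multiplication by $\xi$ changes $l$ by at most $\mathsf d(I,\xi)$. It replaces $L$ by $LL'$, where $L'_{ij}=(d_i/d_j)^{1/2}\xi_{ij}/\xi_{jj}$. If $l\le3R$ then $|L'_{ij}|\le e^{4R}$. So, for $b'\in\{b/2,b\}$ and $L\in\mathcal L_{b'}$,
$$|(LL')_{ij}-L_{ij}|\le2qe^{-R}(b')^{i-j}.\tag{C.1}$$
This proves (i), and shows that $f_R=1$ on $\Gamma_R\mathbb B(1)$ for large $R$. Since $L\mapsto LL'$ preserves $dL$, it also gives
$$\int\{f_R(x\xi)-f_R(x)\}^2\mu_r(dx)\le C\{R^{-2}\mathsf d(I,\xi)^2+e^{-R}\}\,\mu_r(\Gamma_R).$$
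For $\mathsf d(I,\xi)>R$ the same bound follows from right invariance of $\mu_r$. Integrate over $\xi$ using (3.1). ∎

## Appendix D: Proof of Theorem 5.4

Write $B$ and the $B_k$ as sums of matrices $v_iv_i^\top$, with finitely many $v_i\ne0$. Include the forms $v_i^\top Sv_i$ among the factors of $\pi$, with exponent zero. Each $y=\lim y_0x_n$ then determines lines $u_i(y)=\lim\mathbb Rx_n^\top v_i$, and $u_i(y\xi)=\xi^\top u_i(y)$.

Suppose that MpCN is not geometrically ergodic, and let $\nu$ be as in Proposition 5.1. Either the lines fail to span $\mathbb R^q$, or some $q$ of them are independent. These finitely many events are $T$-invariant, and conditioning on an invariant event preserves (5.1). So we may assume that one of them has probability one.

In each case we construct $\lambda>1$, a finite Borel function $\delta(y)$, and homeomorphisms $\psi_y$ of $P^+(q)$ such that, for all Borel $E$ and all $x$,
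$$\int_{\psi_y(E)}\pi_y\,d\mu\ge\lambda\int_E\pi_y\,d\mu,\qquad\mathsf d(x,\psi_y(x))\le\delta(yx).\tag{D.1}$$
Apply this with $E=\{x\in\Gamma_R:\delta(yx)\le D\}$, whose image lies in $\Gamma_R\mathbb B(D)$. Averaging over $\nu$ with (5.1) gives
$$\lambda\,\nu(\delta\le D)\le\mu_r(\Gamma_R\mathbb B(D))/\mu_r(\Gamma_R).$$
Letting $R\to\infty$ and then $D\to\infty$ contradicts Lemma 5.2(i).

*Case 1: the lines do not span.* Choose a unit vector $b$ orthogonal to all of them, and set
$$\psi_y(S)=S+bb^\top/(b^\top S^{-1}b).$$
In an orthonormal basis ending with $b$, this map doubles $d_q$ and fixes the other coordinates in (2.1). So it moves each point by $\log2$, doubles the determinant, and multiplies $\mu$-measure by $2^{-(q-1)/2}$.

Pass to a subsequence of $(x_n)$ along which every recentred factor of $\pi$ converges. The limits coming from $\alpha_k+\operatorname{tr}(B_kS)$ and $\operatorname{tr}(BS)$ depend only on the values of the quadratic form $S$ on the lines $u_i(y)$. They are therefore unchanged by $\psi_y$. The limit coming from $\ell$ is nondecreasing. Thus (D.1) holds with $\lambda=2^{a-(q-1)/2}$.

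*Case 2: $u_1,\dots,u_q$ are independent.* Let $V=(v_1,\dots,v_q)$. Write $x_n^\top V=U_ne^{w_n}$, where $U_n$ has unit columns and $w_n$ is diagonal. Along a subsequence, $U_n$ tends to an invertible matrix $U$. Since $x_n\to\infty$, we have $\|w_n\|_F\to\infty$, and we may assume that $w_n/\|w_n\|_F\to w$. Put
$$y_1=y_0V^{-\top},\qquad y_2=\lim y_1e^{w_n}=yU^{-\top}.$$

The matrix $\tau(e^w)$ is diagonal, with entries $e^{m_j(w)}$ for linear forms $m_j$. Let $A_k,B,B'$ now denote the coefficients of $y_1$, and put
$$h_k(w)=\max\{m_j(w):(A_k)_{jj}>0\}.$$
In the limit $y_2$, only the rows and columns of $A_k$ attaining this maximum can survive. Boundedness of $|y_1e^{w_n}|$ forces
$$w_{jj}\le0\ \text{ if }B_{jj}>0,\qquad w_{jj}\ge0\ \text{ if }B'_{jj}>0.\tag{D.2}$$
Only the rows and columns of $B$ and $B'$ with $w_{jj}=0$ can survive. Therefore
$$\pi_{y_2}(e^wSe^w)=e^{\zeta(w)}\pi_{y_2}(S),\qquad\zeta(w)=2\sum_kc_kh_k(w).$$

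For any unit $w$ satisfying (D.2), we have $\pi_{y_1}(e^{sw}Se^{sw})\asymp e^{s\zeta(w)}$ for $S\in\mathbb B(1)$ and $s\ge0$. The corresponding balls for $s=0,2,4,\dots$ are disjoint, so integrability forces $\zeta(w)<0$. By compactness, $\zeta\le-c$ for all such $w$.

Define $\psi_y(S)=gSg^\top$ with $g=U^{-\top}e^{-w}U^\top$. This map preserves $\mu$ and multiplies $\pi_y$ by $e^{-\zeta(w)}\ge e^c$. Moreover,
$$x^{-1}gx=\tilde U^{-\top}e^{-w}\tilde U^\top,$$
where the columns of $\tilde U$ are unit vectors along $u_1(yx),\dots,u_q(yx)$. So the displacement at $x$ is at most $C(1+\log\|\tilde U^{-1}\|_F)$, which is a function of $yx$. This proves (D.1).

Case 2 does not use the special form of $\pi$. When $q=1$ we may take $v_1=1$, and only Case 2 occurs. This gives the last assertion of the theorem. ∎
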